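# Rounding and Convex Relaxation for Optimization under J-Orthogonality Constraints: Dimension-Free Bounds and a Sharp Tractability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The J-orthogonal matrices form a nonconvex and generally unbounded set, and the lack of a usable projection onto it is a basic obstacle to optimization. We introduce **JOR** (J-Orthogonal Rounding), whose approximation guarantees are independent of the dimension, the signature and the norm of the input.

Its closed-form variant comes within a factor $\sqrt{14}$ of the Frobenius distance to the constraint set. It also gives a sharp global error bound in every unitarily invariant norm: the distance from $A$ to the set is at most the mean of the norms of $A^\top JA-J$ and $AJA^\top-J$.

Its second variant solves a convex program and attains the factor $2$, up to the solver's tolerance. This program gives the exact distance whenever some nearest point $X$ satisfies $\|A-X\|_2\le1$. The value $1$ is a computational threshold: for every $\epsilon>0$, unless P = NP, there is no polynomial-time approximation scheme for signatures $(p,p)$ under the promise $\|A-X\|_2\le1+\epsilon$.

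For smooth, strongly convex objectives we obtain a global optimality certificate and an approximation ratio of optimal order in the condition number. For smooth objectives that are bounded below, we obtain a convergence rate that needs no bound on the iterates. The positive results also hold for the real symplectic group.

## 1 Introduction

Let $J=\operatorname{diag}(I_p,-I_{n-p})$, and let $\mathcal J\triangleq\{X\in\mathbb R^{n\times n}: X^\top JX=J\}$ be the group of J-orthogonal matrices. We study the problem
$$f^\star\triangleq\inf_{X\in\mathcal J} f(X).\tag{1}$$

We use two assumptions. The first holds throughout, and the second only where stated.

**(𝔸-i)** The function $f$ is differentiable on $\mathbb R^{n\times n}$, its unconstrained infimum $f_0$ is finite, and for some $L>0$ and all $X,Y$,
$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac L2\|Y-X\|_F^2.\tag{2}$$

**(𝔸-ii)** The function $f-\frac\mu2\|\cdot\|_F^2$ is convex for some $\mu>0$. We write $\kappa\triangleq L/\mu$.

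The central example is the projection problem $f(X)=\frac12\|X-A\|_F^2$, for which $L=\mu=1$. We write $\operatorname{dist}(A)\triangleq\min_{X\in\mathcal J}\|A-X\|_F$.

He, Yuan, Wang and Xu [1] describe applications of J-orthogonality constraints in hyperbolic learning. They identify the projection as the reason why standard algorithms are hard to transfer to this setting, and they avoid it by updating two rows at a time. We ask how much of the theory for orthogonal matrices can be recovered, and where it stops.

### 1.1 Related Work

▶ **Nearest Matrices in a Group.** For $J=I$, the polar factor is nearest in every unitarily invariant norm [5]. For indefinite $J$, the usual substitute is the indefinite polar factor [2, 4]. It need not exist or be nearest, and the residual bounds for it that we know are local and involve the norm of the factor.

See [6] for a survey of nearness problems, [7] for critical points of the distance to algebraic groups, and [8] for the compact ortho-symplectic group. Xie, Zhu and Tang [9] study strong duality for the nearest $2n\times2k$ symplectic matrix. They prove that all second-order stationary points are global minimizers when $n\ge2k-1$, a range that excludes square matrices of order greater than two. We know of no earlier constant-factor projection onto $\mathcal J$, or global error bound with an absolute constant.

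▶ **Optimization under Quadratic Matrix Constraints.** The methods of [1] target block stationary points, which are special critical points. Their analysis assumes coercivity and bounded iterates, and their gradient estimates depend on that bound and on $n$. Our gradient method follows the scheme of [14]; the new ingredient is a retraction with uniform constants. Adding the redundant transposed constraint to strengthen a relaxation is an idea of Anstreicher and Wolkowicz [10] for orthogonal matrices.

▶ **Matrix Inequalities and Hardness.** We use the Sylvester-equation approach to perturbed square roots [11] and the Frobenius Lipschitz property of the matrix absolute value [13]. Theorem 2.1(b) rests on a nonsymmetric version, proved here, of the Powers–Størmer inequality [12].

General bilinear forms in orthogonal matrices are hard to approximate [15], but a projection instance has only one matrix of data. To encode a graph in it with a constant gap, we use the known passage from expanding groups to quantum expanders [16, 17].

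### 1.2 Contributions

(***i***) **Rounding.** One explicit map gives a sharp global error bound and a constant-factor projection (Section 2).

(***ii***) **Global optimality.** Under (𝔸-ii), a convex program followed by rounding approximates $f^\star-f_0$ within $1+3\kappa$. The program's value is exact if some critical point satisfies $\|\nabla f(X)\|_2\le\mu$ (Section 3).

(***iii***) **Convergence.** Gradient descent with this rounding has a rate that depends only on $L$ and $f(X^0)-f_0$ (Section 4).

(***iv***) **Limits.** Unless P = NP, the exactness threshold cannot be raised for signatures $(p,p)$, the projection ratio cannot be brought arbitrarily close to $1$, and the linear dependence on $\kappa$ is necessary (Section 5).

## 2 The Proposed JOR Algorithm

In Sections 2–4, $J$ may be any real orthogonal matrix with $J^\top=\pm J$. The skew-symmetric case gives the symplectic group.

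**Notations.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The symmetric and skew-symmetric parts of $A$ are $\operatorname{sym}A$ and $\operatorname{skew}A$. The *even* and *odd* parts are
$$A_\pm\triangleq\tfrac12(A\pm J^\top AJ).$$
For a signature matrix $J$, these are the block diagonal and block off-diagonal parts. We measure infeasibility by
$$\mathcal P(A)\triangleq\tfrac12\|A^\top JA-J\|_*+\tfrac12\|AJA^\top-J\|_*.$$

### 2.1 Closed-Form Rounding

> **Algorithm 1: CF-JOR**, the map $A\mapsto\Pi(A)$
>
> (S1) Compute a polar decomposition $A_+=KC$, with $K$ orthogonal, $C\succeq0$, and both even.
>
> (S2) Set $B=\operatorname{sym}(K^\top A_-)$ and $T=(I+B^2)^{1/2}$.
>
> (S3) Return $\Pi(A)=K(T+B)$.

For symmetric $J$, Step (S1) is carried out on each eigenspace of $J$. For skew-symmetric $J$, the even matrices are the complex-linear maps for the complex structure $J$, and (S1) is a complex polar decomposition. If $K$ is not unique, any choice is allowed. The algorithm needs at most three singular value decompositions.

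The form $K(T+B)$ is the classical polar form of a group element [2, 3]. The next theorem shows that fitting it in this order works for every input.

**Theorem 2.1** (Proof in Section B.1). *For every $A\in\mathbb R^{n\times n}$ we have $\Pi(A)\in\mathcal J$, and the following hold.*

*(**a**) In every unitarily invariant norm,*
$$\|A-\Pi(A)\|\le\tfrac12\|A^\top JA-J\|+\tfrac12\|AJA^\top-J\|.\tag{3}$$

*(**b**) $\|A-\Pi(A)\|_F^2\le3\,\mathcal P(A)$.*

*(**c**) $\|A-\Pi(A)\|_F\le\sqrt{14}\,\operatorname{dist}(A)$.*

**Remarks.** (***i***) By (3), $\Pi$ fixes $\mathcal J$. Every $X\in\mathcal J$ therefore has the form $K(T+B)$.

(***ii***) The constant in (3) is optimal for every $J$ and every such norm, whatever rounding is used. At $A=0$ the right side is $\|I\|$, while every $X\in\mathcal J$ satisfies $\|X\|\ge\|X_+\|=\|T\|\ge\|I\|$.

(***iii***) The usual one-sided residual gives no such bound. For $t\ge1$, take
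$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad A=\begin{pmatrix}t^2&t\\0&t^{-2}\end{pmatrix}.$$
This $J$ is orthogonally similar to $\operatorname{diag}(1,-1)$. Every element of $\mathcal J$ is diagonal or antidiagonal, so $\operatorname{dist}(A)\ge t$. However, $\|A^\top JA-J\|_F=2/t$.

(***iv***) Inequality (3) gives an exact penalty. Suppose an objective is $\ell$-Lipschitz in a unitarily invariant norm. Add the right side of (3) with any weight greater than $\ell$. Rounding an infeasible point strictly lowers the resulting function, so its global minimizers are exactly the constrained ones.

### 2.2 Rounding a Convex Relaxation

**Lemma 2.2** (Proof in Section B.2). *The function $\mathcal P+\|\cdot\|_F^2$ is convex.*

Under (𝔸-ii), the function
$$\varphi(Y)\triangleq f(Y)+\tfrac\mu2\mathcal P(Y)\tag{4}$$
is therefore convex and coercive. It agrees with $f$ on $\mathcal J$, so its unconstrained minimum satisfies $\varphi^\star\le f^\star$.

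> **Algorithm 2: CR-JOR**, with tolerance $\delta\ge0$
>
> (S1) Find $Y\in\mathbb R^{n\times n}$ with $\varphi(Y)\le\varphi^\star+\delta$.
>
> (S2) Return $\hat X=\Pi(Y)$.

## 3 Optimality Analysis

The tangent space at $X\in\mathcal J$ is $\{\xi:X^\top J\xi+\xi^\top JX=0\}$. A matrix is *normal at $X$* if it is orthogonal to this space. The point $X$ is *critical* if $\nabla f(X)$ is normal at $X$. Every local minimizer is critical.

**Lemma 3.1** (Proof in Section C.1). *Let $G$ be normal at $X\in\mathcal J$. For every $Y\in\mathbb R^{n\times n}$,*
$$|\langle G,Y-X\rangle|\le\tfrac12\|G\|_2\left(\|Y-X\|_F^2+\mathcal P(Y)\right).\tag{5}$$

Taking $Y\in\mathcal J$ shows that the reach of $\mathcal J$, in the sense of Federer [21], is at least $1$. Inequality (5) says more, since it uses the spectral norm of $G$ and allows infeasible $Y$.

**Theorem 3.2** (Proof in Section C.2). *Assume (𝔸-i) and (𝔸-ii), and let $\hat X$ be the output of CR-JOR.*

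*(**a**) We have*
$$f(\hat X)-f_0\le(1+3\kappa)(\varphi^\star-f_0+\delta)\le(1+3\kappa)(f^\star-f_0+\delta).$$

*(**b**) Let $X$ be a critical point with $\gamma\triangleq\|\nabla f(X)\|_2\le\mu$. Then $X$ is a global minimizer of Problem (1), and $\varphi^\star=f^\star$. If $\gamma<\mu$, it is the only global minimizer, and*
$$\|\hat X-X\|_F^2\le\frac{8\delta}{\mu-\gamma}.$$

Claim (***b***) is a certificate that can be checked at any critical point, including the block stationary points of [1].

**Corollary 3.3** (Proof in Section C.3). *Let $A$ and $J$ be rational, and let $\delta\in(0,1)$. In time polynomial in the input length and $\log(1/\delta)$, one can compute the following.*

*(**a**) To accuracy $\delta$, a matrix $\hat X\in\mathcal J$ with $\|A-\hat X\|_F\le(2+\delta)\operatorname{dist}(A)$.*

*(**b**) The value $\operatorname{dist}(A)$ to relative error $\delta$, provided that some nearest point $X$ satisfies $\|A-X\|_2\le1$.*

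The condition in (***b***) places no bound on $\|A\|_2$, and it permits Frobenius distances as large as $\sqrt n$.

## 4 Convergence Analysis

This section assumes only (𝔸-i). Let $\operatorname{grad}f(X)$ be the orthogonal projection of $\nabla f(X)$ onto the tangent space at $X$. Starting from $X^0\in\mathcal J$, define
$$X^{t+1}=\Pi\left(X^t-\frac{\operatorname{grad}f(X^t)}{2\left(4L+\|\nabla f(X^t)\|_2\right)}\right).\tag{6}$$

**Theorem 4.1** (Proof in Appendix D). *Let $\Delta_0\triangleq f(X^0)-f_0$. The iterates (6) are feasible, their objective values are nonincreasing, and for every $k\ge1$,*
$$\min_{0\le t<k}\|\operatorname{grad}f(X^t)\|_F^2\le\frac{4\left(4L+\sqrt{2L\Delta_0}\right)\Delta_0}{k}.$$

**Remark.** The bound involves neither $n$ nor $\|X^t\|$. It remains valid when the iterates are unbounded or the infimum in (1) is not attained.

## 5 Hardness Analysis

The next theorem shows that no polynomial-time method can improve the threshold in Corollary 3.3(***b***), unless P = NP.

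**Theorem 5.1** (Proof in Section E.1). *For every $\epsilon\in(0,1)$ there is $c>0$ such that the following problem is NP-hard: given $J=\operatorname{diag}(I_p,-I_p)$ and a rational matrix $A$, approximate $\operatorname{dist}(A)$ within a factor $1+c$.*

*This holds even under the promise that $\|A\|_2\le\epsilon$ and that every nearest point $X$ satisfies $\|A-X\|_2\le1+\epsilon$.*

The ratio in Theorem 3.2(***a***) also has the right order.

**Proposition 5.2** (Proof in Section E.2). *There is an absolute constant $c>0$ with the following property. For every sufficiently large rational $\kappa$, it is NP-hard to approximate $f^\star-f_0$ within a factor $c\kappa$, for signature matrices $J$ and quadratic objectives with $\mu=1$ and $L=\kappa$.*

## 6 Conclusions

The J-orthogonal group admits a global error bound, a constant-factor projection and a convex relaxation, all with absolute constants. The distance to it is computable in polynomial time when the projection residual has spectral norm at most $1$. For signatures $(p,p)$, it has no approximation scheme under any larger bound unless P = NP. We do not determine the best polynomial-time approximation ratio, and we do not claim that the constants $3$ and $\sqrt{14}$ in Theorem 2.1 are optimal.

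## References

[1] D. He, G. Yuan, X. Wang, P. Xu. Block coordinate descent methods for optimization under J-orthogonality constraints with applications. arXiv:2406.09771.

[2] N. J. Higham. J-orthogonal matrices: properties and generation. *SIAM Review* 45, 2003.

[3] N. J. Higham, D. S. Mackey, N. Mackey, F. Tisseur. Computing the polar decomposition and the matrix sign decomposition in matrix groups. *SIAM J. Matrix Anal. Appl.* 25, 2004.

[4] N. J. Higham, C. Mehl, F. Tisseur. The canonical generalized polar decomposition. *SIAM J. Matrix Anal. Appl.* 31, 2010.

[5] K. Fan, A. J. Hoffman. Some metric inequalities in the space of matrices. *Proc. AMS* 6, 1955.

[6] V. Noferini, F. Poloni. Matrix nearness problems revisited. arXiv:2610.40313.

[7] J. A. Baaijens, J. Draisma. Euclidean distance degrees of real algebraic groups. arXiv:1405.0422.

[8] S. Mataigne, P.-A. Absil. A Jacobi-like algorithm for normal matrices by the skew-symmetric part. arXiv:2605.26317.

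[9] Y. Xie, A. Zhu, Y. Tang. Strong duality thresholds and minimum curvature for the nearest rectangular symplectic matrix problem. arXiv:2610.31298.

[10] K. Anstreicher, H. Wolkowicz. On Lagrangian relaxation of quadratic matrix constraints. *SIAM J. Matrix Anal. Appl.* 22, 2000.

[11] B. A. Schmitt. Perturbation bounds for matrix square roots and Pythagorean sums. *Linear Algebra Appl.* 174, 1992.

[12] R. T. Powers, E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16, 1970.

[13] H. Araki, S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81, 1981. See also F. Kittaneh, Inequalities for the Schatten p-norm IV, *ibid.* 106, 1986.

[14] N. Boumal, P.-A. Absil, C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. *IMA J. Numer. Anal.* 39, 2019.

[15] J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing* 13, 2017.

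[16] B. Bekka, P. de la Harpe, A. Valette. *Kazhdan's Property (T)*. Cambridge University Press, 2008.

[17] A. W. Harrow. Quantum expanders from any classical Cayley graph expander. *Quantum Inf. Comput.* 8, 2008.

[18] P. Berman, M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.

[19] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.

[20] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[21] H. Federer. Curvature measures. *Trans. AMS* 93, 1959.

# Appendix

Appendix A collects the preliminaries. Appendices B–E prove the results of Sections 2–5, in that order.

## A Notations, Technical Preliminaries, and Relevant Lemmas

### A.1 Notations

Write $|A|\triangleq(A^\top A)^{1/2}$ and $A^\sharp\triangleq J^\top A^\top J$. Since $J^2=\pm I$, the map $\sharp$ is a linear involution. It reverses products and preserves singular values, and $\langle A^\sharp,B\rangle=\langle A,B^\sharp\rangle$.

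Even and odd matrices are orthogonal to each other. We have $A^\sharp=A^\top$ for even $A$, and $A^\sharp=-A^\top$ for odd $A$.

In this notation $\mathcal J=\{X:X^\sharp X=I\}$, and the tangent space at $X$ is $\{X\Omega:\Omega^\sharp=-\Omega\}$. Thus $G$ is normal at $X$ exactly when $(X^\top G)^\sharp=X^\top G$. In every unitarily invariant norm,
$$\|A^\top JA-J\|=\|A^\sharp A-I\|,\qquad\|AJA^\top-J\|=\|AA^\sharp-I\|.$$
Left multiplication by an even orthogonal matrix preserves both $\mathcal J$ and $\mathcal P$.

### A.2 Relevant Lemmas

Both lemmas are standard.

**Lemma A.1.** *Suppose $\operatorname{sym}N\succeq aI$ and $\operatorname{sym}T\succeq bI$, with $a+b>0$. Then $(a+b)\|\Delta\|\le\|N\Delta+\Delta T\|$ for all $\Delta$, in every unitarily invariant norm.*

*Proof.* We have $\|e^{-sN}\|_2\le e^{-as}$ and $\|e^{-sT}\|_2\le e^{-bs}$ for $s\ge0$. Differentiating $e^{-sN}\Delta e^{-sT}$ gives
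$$\Delta=\int_0^\infty e^{-sN}(N\Delta+\Delta T)e^{-sT}\,ds.$$
Taking norms proves the claim. ∎

For a pair of matrices, put $\|(Y_1,Y_2)\|^2\triangleq\frac12(\|Y_1\|_F^2+\|Y_2\|_F^2)$.

**Lemma A.2** (cf. [13]). *Let $h:\mathbb R\to\mathbb R$ be even and $1$-Lipschitz. Then $Y\mapsto(h(|Y^\top|),h(|Y|))$ is $1$-Lipschitz from the Frobenius norm to this pair norm.*

*Proof.* For symmetric $Y,Z$ with orthonormal eigenpairs $(y_i,u_i)$ and $(z_j,v_j)$,
$$\|h(Y)-h(Z)\|_F^2=\sum_{i,j}(h(y_i)-h(z_j))^2\langle u_i,v_j\rangle^2\le\|Y-Z\|_F^2.$$
Apply this to the dilations $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$, which $h$ maps to $\operatorname{diag}(h(|Y^\top|),h(|Y|))$. ∎

### A.3 Published Results Used

**(F1)** [20, Chapter 4] A convex function on $\mathbb R^k$ that can be evaluated to any precision in polynomial time can be minimized over a given ball, to additive error $\delta$, in time polynomial in the input length and $\log(1/\delta)$.

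**(F2)** [16, property (T) for $SL_3(\mathbb Z)$] Let $g_1,\dots,g_6$ be the generators $I+e_ie_j^\top$, $i\ne j$, of $SL_3(\mathbb Z)$. There is an absolute constant $c_T$ such that, in every finite-dimensional orthogonal representation $\pi$, each vector $\xi$ lies within $c_T\max_s\|\pi(g_s)\xi-\xi\|$ of the subspace of invariant vectors.

**(F3)** [18] For some $c_0>0$, it is NP-hard to estimate, within additive error $c_0m$, the maximum cut of an $m$-vertex graph of maximum degree three.

**(F4)** [19] Consider formulas with three distinct variables per clause and five occurrences per variable. For some $c_1>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $c_1$ of the clauses.

## B Proofs for Section 2

### B.1 Proof of Theorem 2.1

The matrix $B$ is odd and symmetric. The matrix $T$ is even and symmetric, commutes with $B$, and satisfies $T\succeq I$. Hence
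$$(T+B)^\sharp(T+B)=(T-B)(T+B)=I.$$
Since $K\in\mathcal J$, we have $\Pi(A)\in\mathcal J$.

Define
$$S\triangleq\operatorname{skew}(K^\top A_-),\qquad N\triangleq C+S,\qquad\Delta\triangleq N-T.$$
Then $K^\top A=N+B$ and $A-\Pi(A)=K\Delta$. We also have $N^\sharp=N$ and $B^\sharp=-B$, so
$$A^\sharp A=(N-B)(N+B),\qquad K^\top AA^\sharp K=(N+B)(N-B).$$
The cross terms cancel when we average these identities:
$$R\triangleq N^2-T^2=\tfrac12(A^\sharp A-I)+\tfrac12K^\top(AA^\sharp-I)K.\tag{7}$$

**Part (a).** We have $N\Delta+\Delta T=R$, with $\operatorname{sym}N=C\succeq0$ and $T\succeq I$. Lemma A.1 gives $\|\Delta\|\le\|R\|$, and (7) gives (3).

**Part (b).** Write $\Delta=W|\Delta|$ with $W$ orthogonal. Define
$$H\triangleq C-T,\qquad F\triangleq C+T,\qquad M\triangleq\tfrac12(|\Delta|+|\Delta^\top|).$$
Then $\operatorname{sym}\Delta=H$ and $\operatorname{skew}\Delta=S$. Moreover,
$$F\pm H\succeq0,\qquad M\pm H=\tfrac12(I\pm W)|\Delta|(I\pm W)^\top\succeq0.$$
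A product of two positive semidefinite matrices has nonnegative trace. Applying this to $(F+H)(M-H)+(F-H)(M+H)$ and to $F(M-H)$ yields
$$\|H\|_F^2\le\operatorname{tr}(FM),\qquad\operatorname{tr}(FH)\le\operatorname{tr}(FM).\tag{8}$$

Next, $2R=(N+T)\Delta+\Delta(N+T)$ and $N+T=F+S$. Since $W^\top\Delta=|\Delta|$ and $\Delta W^\top=|\Delta^\top|$, we get
$$\langle W,R\rangle=\operatorname{tr}(FM),\qquad\operatorname{tr}R=\operatorname{tr}(FH)-\|S\|_F^2.\tag{9}$$
Therefore
$$\|\Delta\|_F^2=\|H\|_F^2+\|S\|_F^2\overset{①}{\le}\langle2W-I,R\rangle\overset{②}{\le}3\|R\|_*\overset{③}{\le}3\mathcal P(A),$$
where step ① uses (8) and (9); step ② uses $\|2W-I\|_2\le3$; step ③ uses (7).

**Part (c).** Let $X\in\mathcal J$. By Part (a), $\Pi$ fixes $K^\top X$. The even and odd parts of $K^\top X$ thus have the form $D=QT'$ and $O=QB'$, where $Q$ is orthogonal, $B'$ is symmetric, and $T'=(I+B'^2)^{1/2}$. Put
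$$a=\|C-D\|_F,\quad b=\|B-\operatorname{sym}O\|_F,\quad c=\|S-\operatorname{skew}O\|_F,\quad s=\|\operatorname{skew}O\|_F.$$
Then $\|A-X\|_F^2=a^2+b^2+c^2$.

Let $\mathcal Z\triangleq(QT'Q^\top,T')$. Apply Lemma A.2 to $C,D$ with $h(x)=|x|$, and to $B,O$ with $h(x)=\sqrt{1+x^2}$. This gives
$$\|(C,C)-\mathcal Z\|\le a,\qquad\|(T,T)-\mathcal Z\|\le\sqrt{b^2+s^2}.\tag{10}$$
We bound $s$ as follows:
$$s\overset{①}{\le}\|(Q-I)B'\|_F\overset{②}{\le}\|(Q-I)T'\|_F\overset{③}{=}\|(D,D)-\mathcal Z\|\overset{④}{\le}2a,$$
where step ① uses the symmetry of $B'$; step ② uses $B'^2\preceq T'^2$; step ③ uses $D-T'=(Q-I)T'$ and $D-QT'Q^\top=QT'(I-Q^\top)$; step ④ uses (10) and the triangle inequality.

It follows that $\|C-T\|_F\le a+\sqrt{b^2+4a^2}$ and $\|S\|_F\le c+2a$. Hence
$$\|\Delta\|_F^2\le3a^2+\tfrac32(b^2+4a^2)+5(c^2+a^2)\le14(a^2+b^2+c^2).$$
Minimizing over $X$ proves the claim. ∎

### B.2 Proof of Lemma 2.2

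By duality of the nuclear and spectral norms, $\mathcal P(Y)+\|Y\|_F^2$ is the maximum of
$$\|Y\|_F^2+\tfrac12\langle\Lambda_1,Y^\sharp Y-I\rangle+\tfrac12\langle\Lambda_2,YY^\sharp-I\rangle$$
over $\|\Lambda_1\|_2,\|\Lambda_2\|_2\le1$. Both $\|Y^\sharp Y\|_*$ and $\|YY^\sharp\|_*$ are at most $\|Y\|_F^2$. Each displayed function is therefore a nonnegative quadratic form plus a constant, and a maximum of such functions is convex. ∎

## C Proofs for Section 3

### C.1 Proof of Lemma 3.1

Write $X=K(T+B)$. After multiplying $X$, $Y$ and $G$ on the left by $K^\top$, we may assume $X=T+B$. This matrix is symmetric positive definite, and $X^{-1}=X^\sharp=T-B$.

Let $\Lambda$ be the unique solution of
$$X^{-1}\Lambda+\Lambda X^{-1}=G.\tag{11}$$
The map $\Lambda\mapsto\Lambda+X\Lambda X^{-1}$ is injective because $X\succ0$, and it commutes with $\sharp$. It sends our $\Lambda$ to $XG$, which is fixed by $\sharp$ because $G$ is normal at $X$. Hence $\Lambda^\sharp=\Lambda$.

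Applying $\sharp$ to (11) gives $X\Lambda+\Lambda X=G^\sharp$. Averaging the two equations gives
$$T\Lambda+\Lambda T=\tfrac12(G+G^\sharp).$$
Since $T\succeq I$, Lemma A.1 yields $\|\Lambda\|_2\le\frac12\|G\|_2$.

Put $E=Y-X$. Expanding $Y^\sharp Y$ and $YY^\sharp$, and using $\Lambda^\sharp=\Lambda$ and (11), we obtain
$$\langle G,E\rangle=\tfrac12\langle\Lambda,\,Y^\sharp Y+YY^\sharp-2I\rangle-\tfrac12\langle\Lambda,\,E^\sharp E+EE^\sharp\rangle.$$
The right side has absolute value at most $\|\Lambda\|_2(\mathcal P(Y)+\|E\|_F^2)$. ∎

### C.2 Proof of Theorem 3.2

**Part (a).** Evaluating (2) along a gradient step with step size $1/L$ gives
$$\|\nabla f(Y)\|_F^2\le2L(f(Y)-f_0).\tag{12}$$
For the matrix $Y$ of Algorithm 2, we derive
$$\begin{aligned}
f(\hat X)-f_0&\overset{①}{\le}\left(\sqrt{f(Y)-f_0}+\sqrt{L/2}\,\|\hat X-Y\|_F\right)^2\\
&\overset{②}{\le}\left(\sqrt{f(Y)-f_0}+\sqrt{3\kappa}\sqrt{\mu\mathcal P(Y)/2}\right)^2\\
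&\overset{③}{\le}(1+3\kappa)(\varphi(Y)-f_0),
\end{aligned}$$
where step ① uses (2) and (12); step ② uses Theorem 2.1(***b***); step ③ uses the Cauchy–Schwarz inequality. Finally, $\varphi(Y)\le\varphi^\star+\delta\le f^\star+\delta$.

**Part (b).** Strong convexity and Lemma 3.1 give, for every $Y\in\mathbb R^{n\times n}$,
$$\varphi(Y)\ge f(X)+\tfrac{\mu-\gamma}2\left(\|Y-X\|_F^2+\mathcal P(Y)\right).$$
Thus $\varphi^\star=f(X)=f^\star$, and the minimizer is unique if $\gamma<\mu$. In that case the matrix $Y$ of Algorithm 2 satisfies
$$\|\hat X-X\|_F^2\le\left(\|Y-X\|_F+\sqrt{3\mathcal P(Y)}\right)^2\le4\left(\|Y-X\|_F^2+\mathcal P(Y)\right)\le\frac{8\delta}{\mu-\gamma}.\qquad∎$$

### C.3 Proof of Corollary 3.3

First test whether $A\in\mathcal J$, in which case there is nothing to compute. Otherwise $A^\top JA-J$ is a nonzero rational matrix of Frobenius norm at most $\operatorname{dist}(A)(2\|A\|_2+\operatorname{dist}(A))$. Hence $\operatorname{dist}(A)\ge2^{-\mathrm{poly}}$, where poly is a polynomial in the input length. It therefore suffices to control additive errors.

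Take $f(Y)=\frac12\|Y-A\|_F^2$. Comparison with $Y=I$ shows that every minimizer of $\varphi$ lies in the ball $\|Y-A\|_F\le\|I-A\|_F$. Singular values are computable to any precision in polynomial time, so (F1) implements Step (S1) of Algorithm 2.

By adding a sufficiently small rational multiple of $I$, we may assume that $Y_+$ is nonsingular; at most $n$ multiples fail. Its least singular value is then at least exponentially small in the length of $Y$. Hence $\Pi(Y)$ is computable to any precision in polynomial time.

With solver tolerance $\delta'$, Theorem 3.2(***a***) gives $\|A-\hat X\|_F^2\le4\operatorname{dist}(A)^2+8\delta'$. This proves (***a***). A nearest point is critical, with gradient $X-A$. Under the hypothesis of (***b***), Theorem 3.2(***b***) therefore gives $\operatorname{dist}(A)^2=2\varphi^\star$. ∎

## D Proofs for Section 4

Let $\xi=X\Omega$ be tangent at $X\in\mathcal J$, so that $\Omega^\sharp=-\Omega$. Both $X^\sharp\xi+\xi^\sharp X$ and $X\xi^\sharp+\xi X^\sharp$ vanish. Hence $\mathcal P(X+\xi)\le\|\xi\|_F^2$.

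Write $\Pi(X+\xi)=X+\xi+E$. Claims (***a***) and (***b***) of Theorem 2.1 give
$$\|E\|_*\le\|\xi\|_F^2,\qquad\|E\|_F\le\sqrt3\,\|\xi\|_F.$$
Using (2) and $(1+\sqrt3)^2/2<4$, we obtain
$$f(\Pi(X+\xi))\le f(X)+\langle\operatorname{grad}f(X),\xi\rangle+\left(\|\nabla f(X)\|_2+4L\right)\|\xi\|_F^2.$$
For the step in (6), this becomes
$$f(X^t)-f(X^{t+1})\ge\frac{\|\operatorname{grad}f(X^t)\|_F^2}{4(4L+\|\nabla f(X^t)\|_2)}.$$
The objective is thus nonincreasing, and (12) gives $\|\nabla f(X^t)\|_2\le\sqrt{2L\Delta_0}$. Summing over $t<k$ proves Theorem 4.1. ∎

## E Proofs for Section 5

### E.1 Proof of Theorem 5.1

Take a graph of maximum degree three on $m$ vertices, with $m$ large. Define
$$\nu\triangleq\max_{x\in\{\pm1\}^m}\Big(-\sum_{\text{edges }uv}x_ux_v\Big).$$
This is twice the maximum cut minus the number of edges. By multilinearity, the maximum over $[-1,1]^m$ is the same.

Fix a small rational constant $\eta>0$, and put $\tau=\eta^2$. All constants in $O(\cdot)$ below are absolute. Step 1 encodes $\nu$ using ten orthogonal variables, Step 2 compresses these into two, and Step 3 realizes the result as a projection problem.

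**Step 1: ten orthogonal variables.** By the prime number theorem, we can choose distinct primes $\ell_1,\dots,\ell_m\in[m^2,2m^2]$. Put $r=m^4$. The projective plane over $\mathbb F_{\ell_v}$ has between $r$ and $7r$ points.

Let $d\le7mr$ be the total number of points. We split $\mathbb R^d$ into $m$ blocks, one for each plane. The group $SL_3(\mathbb Z)$ permutes the points of each plane. Let $Q_1,\dots,Q_6$ be the $d\times d$ permutation matrices of the generators in (F2), and let $Q_0=I$. For $x\in\mathbb R^m$, let $D_x$ be the diagonal matrix equal to $x_vI$ on block $v$.

*Claim.* Let $U$ be orthogonal, with $\|U-Q_sUQ_s^\top\|_F\le\beta$ for all $s$. Then there are a matrix $Z$ and a vector $x\in[-1,1]^m$ such that
$$\|Z\|_2\le1,\qquad\|U-Z\|_F\le c_T\beta,\qquad\|Z-D_x\|_*\le2m.\tag{13}$$

To prove this, let $Z$ be the average of the conjugates of $U$ over the finite group generated by the $Q_s$. Then $\|Z\|_2\le1$, and $Z$ is the orthogonal projection of $U$ onto the invariant matrices. Fact (F2) gives the second bound.

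The group $SL_3(\mathbb F_\ell)$ is generated by elementary matrices and is doubly transitive on its projective plane. By the Chinese remainder theorem, $SL_3(\mathbb Z)$ maps onto $SL_3(\mathbb F_{\ell_u})\times SL_3(\mathbb F_{\ell_v})$ for $u\ne v$. An invariant matrix is constant on orbits of pairs of points. Therefore $Z=D_x+Z_0$, where $Z_0$ has constant entries within each of the $m^2$ blocks.

A zero-sum vector supported on block $v$ is an eigenvector of $Z$ with eigenvalue $x_v$, so $|x_v|\le1$. Thus $\|Z_0\|_2\le2$, and $Z_0$ has rank at most $m$. This proves the claim.

Define the symmetric $d\times d$ matrix $E$ as follows. For each edge $uv$, its $(u,v)$ and $(v,u)$ blocks contain $I_r$ in their leading corners. All other entries are zero. Then $\|E\|_2\le3$, and
$$\langle D_x,ED_xE\rangle=2r\sum_{\text{edges }uv}x_ux_v.$$

Let $\Phi^\star$ be the maximum, over $d\times d$ orthogonal matrices $U_1,U_2,V_0,\dots,V_7$, of
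$$\Phi=\sum_{s=0}^7\langle V_s,U_1\rangle+\sum_{s=0}^6\langle V_s,Q_sU_2Q_s^\top\rangle-\eta\langle V_7,EU_2E\rangle.\tag{14}$$
Setting every variable to $D_x$ for an optimal sign vector gives $\Phi^\star\ge15d+2\eta r\nu$.

For the converse, the two sums in (14) total $15d-\beta^2/2$, where
$$\beta^2\triangleq\sum_{s=0}^7\|V_s-U_1\|_F^2+\sum_{s=0}^6\|V_s-Q_sU_2Q_s^\top\|_F^2.$$
The triangle inequality gives $\|U_2-Q_sU_2Q_s^\top\|_F\le4\beta$ and $\|V_7-U_2\|_F\le3\beta$. Applying the claim to $U_2$, we get
$$-\langle V_7,EU_2E\rangle\le-\langle Z,EZE\rangle+O(\beta\sqrt d)\le2r\nu+O(m+\beta\sqrt d).$$
Maximizing $-\beta^2/2+O(\eta\beta\sqrt d)$ over $\beta$ now yields
$$\Phi^\star=15d+2\eta r\nu+O(\eta^2d+\eta m).\tag{15}$$

**Step 2: two orthogonal variables.** Put $p=10d$. From now on, we partition $p\times p$ matrices into $10\times10$ blocks of order $d$. Define
$$a_i=\frac i{10},\qquad F=\operatorname{diag}(a_1I_d,\dots,a_{10}I_d),$$
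$$h_{ij}=\frac{a_i^2+a_j^2}2,\qquad\gamma_{ij}=\frac{a_ia_j}{h_{ij}},\qquad w_{ij}=h_{ij}(1-\gamma_{ij}^2).$$
For $i\ne j$, the numbers $w_{ij}=w_{ji}$ are absolute rational constants in $(0,1]$.

Set $W_1=U_1^\top$, $W_2=U_2^\top$ and $W_{s+3}=V_s$. Then (14) has the form
$$\Phi=\sum_{i\le2<j}\langle W_j,L_{ij}W_i^\top R_{ij}\rangle,$$
where each pair $(L_{ij},R_{ij})$ is $(I,I)$, $(Q_s,Q_s^\top)$ or $(-\eta E,E)$. Define a $p\times p$ matrix $D$ by
$$D_{ij}=\tfrac1{30}R_{ij},\qquad D_{ji}=-\tfrac1{30}w_{ij}L_{ij}\qquad(i\le2<j),$$
with all other blocks zero. Each block has spectral norm at most $1/10$, so $\|D\|_2\le1$.

For orthogonal $W=\operatorname{diag}(W_1,\dots,W_{10})$, put $S(W)=\operatorname{skew}(W^\top D)$, and define
$$\Theta\triangleq\max_W\sum_{i\ne j}\frac{\|S(W)_{ij}\|_F^2}{w_{ij}}.$$
We have $\Theta=O(p)$. Expanding $S(W)_{ij}=\frac12(W_i^\top D_{ij}-D_{ji}^\top W_j)$ gives
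$$\Theta=\sum_{i\ne j}\frac{\|D_{ij}\|_F^2}{2w_{ij}}+\frac{\Phi^\star}{900}.\tag{16}$$

Let $\Psi^\star$ be the minimum, over $p\times p$ orthogonal $U$ and $V$, of
$$\Psi(U,V)\triangleq\|FU-VF\|_F^2-2\tau\langle U,D\rangle.$$
We show that, for sufficiently small $\tau$,
$$\Psi^\star=-\tau^2\Theta+O(\tau^3p).\tag{17}$$

*Upper bound.* Let $W$ attain $\Theta$. Define skew-symmetric matrices $\Omega,\Omega'$, with zero diagonal blocks, by
$$\Omega_{ij}=\tau S(W)_{ij}/w_{ij},\qquad\Omega'_{ij}=\gamma_{ij}\Omega_{ij}.$$
Both have spectral norm $O(\tau)$. Take $U=We^\Omega$ and $V=We^{\Omega'}$. Since $W$ commutes with $F$ and $\langle W,D\rangle=0$,
$$\Psi(U,V)=\|F\Omega-\Omega'F\|_F^2-2\tau\langle\Omega,S(W)\rangle+O(\tau^3p).$$
Pair the blocks $(i,j)$ and $(j,i)$, and use
$$(a_i-\gamma_{ij}a_j)^2+(a_j-\gamma_{ij}a_i)^2=2w_{ij}.$$
The first term then equals $\tau^2\Theta$, and the second equals $-2\tau^2\Theta$.

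*Lower bound.* For orthogonal $U$ we have $\|FU\|_F^2=\|UF\|_F^2=\sum_{i,j}h_{ij}\|U_{ij}\|_F^2$, and likewise for $V$. Hence
$$\begin{aligned}
\|FU-VF\|_F^2&=\sum_{i,j}h_{ij}\left(\|U_{ij}\|_F^2+\|V_{ij}\|_F^2-2\gamma_{ij}\langle U_{ij},V_{ij}\rangle\right)\\
&\ge\sum_{i\ne j}w_{ij}\|U_{ij}\|_F^2.
\end{aligned}\tag{18}$$

Let $W_i$ be an orthogonal polar factor of $U_{ii}$. Put $Z=W^\top U-I$ and $\Omega=\operatorname{skew}Z$. The singular values of $U_{ii}$ lie in $[0,1]$, where $(1-\sigma)^2\le1-\sigma^2$. Therefore
$$\|Z_{ii}\|_F^2\le d-\|U_{ii}\|_F^2=\sum_{j\ne i}\|Z_{ij}\|_F^2.$$
Orthogonality of $I+Z$ gives $\operatorname{sym}Z=-\frac12Z^\top Z$, so $\|\operatorname{sym}Z\|_*\le\sum_{i\ne j}\|Z_{ij}\|_F^2$. Since $\|D\|_2\le1$,
$$\langle U,D\rangle=\langle Z,W^\top D\rangle\le\langle\Omega,S(W)\rangle+\sum_{i\ne j}\|Z_{ij}\|_F^2.\tag{19}$$
For $4\tau\le\min_{i\ne j}w_{ij}$, we derive
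$$\begin{aligned}
\Psi(U,V)&\overset{①}{\ge}\sum_{i\ne j}(w_{ij}-2\tau)\|\Omega_{ij}\|_F^2-2\tau\langle\Omega,S(W)\rangle\\
&\overset{②}{\ge}-\tau^2\sum_{i\ne j}\frac{\|S(W)_{ij}\|_F^2}{w_{ij}-2\tau}\\
&\ge-\tau^2\Theta-O(\tau^3p),
\end{aligned}$$
where step ① uses (18), (19) and $\|Z_{ij}\|_F^2+\|Z_{ji}\|_F^2\ge2\|\Omega_{ij}\|_F^2$; step ② completes the square, using $S(W)_{ii}=0$. This proves (17).

**Step 3: the projection instance.** Let
$$J=\operatorname{diag}(I_p,-I_p),\qquad A=\begin{pmatrix}\tau^3D/4&\tau F\\\tau F&0\end{pmatrix}.$$
The matrix $A$ is rational, is computable in polynomial time, and satisfies $\|A\|_2\le2\tau$.

By Theorem 2.1, the elements of $\mathcal J$ are exactly the matrices
$$X=\begin{pmatrix}U&0\\0&V^\top\end{pmatrix}\begin{pmatrix}(I+ZZ^\top)^{1/2}&Z\\Z^\top&(I+Z^\top Z)^{1/2}\end{pmatrix},\tag{20}$$
with $U,V$ orthogonal and $Z\in\mathbb R^{p\times p}$ arbitrary. Put $M=(FU+VF)^\top$. Direct expansion gives
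$$\|X-A\|_F^2=2p+\|A\|_F^2+4\|Z\|_F^2-2\tau\langle M,Z\rangle-\tfrac{\tau^3}2\langle U,D\rangle+e.$$
Here $|e|\le\tau^3\|Z\|_F^2$, because $\|(I+ZZ^\top)^{1/2}-I\|_*\le\frac12\|Z\|_F^2$.

For fixed $U$ and $V$, the minimum over $Z$ of $4\|Z\|_F^2-2\tau\langle M,Z\rangle+e$ lies between the two numbers $-\tau^2\|M\|_F^2/(4\pm\tau^3)$. The parallelogram law gives
$$\|M\|_F^2=4\|F\|_F^2-\|FU-VF\|_F^2\le4p.$$
Consequently,
$$\operatorname{dist}(A)^2=2p+\|A\|_F^2-\tau^2\|F\|_F^2+\tfrac{\tau^2}4\Psi^\star+O(\tau^5p).\tag{21}$$

Combine (15), (16), (17) and (21), using $\tau=\eta^2$ and $p\le70mr$. For a rational number $b$ computable in polynomial time, we obtain
$$\operatorname{dist}(A)^2=b-\frac{\tau^4\eta r}{1800}\left(\nu+O(\eta m+1)\right).\tag{22}$$

We also have $\operatorname{dist}(A)^2\le\|I-A\|_F^2=O(p)$. An approximation of $\operatorname{dist}(A)$ within the factor $1+\tau^5$ thus determines its square within $O(\tau^5p)$. By (22), it determines $\nu$ within $O(\eta m+1)$. For every sufficiently small constant $\eta$, this is NP-hard by (F3). We take $c=\tau^5$.

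**Step 4: the promise.** Let $X$ be any nearest point, written as in (20). Vary one singular value $z$ of $Z$, keeping $U$, $V$ and the singular vectors fixed. Up to a constant, the squared distance is
$$4z^2-2\alpha_1\sqrt{1+z^2}-2\alpha_2z.$$
Each $\alpha_i$ is the inner product of $A$ with a matrix of nuclear norm $2$, so $|\alpha_i|\le2\|A\|_2$.

The derivative vanishes at the minimum, which gives $|z|\le\|A\|_2$. Hence $\|X\|_2\le1+2\|A\|_2$, and
$$\|A-X\|_2\le1+3\|A\|_2\le1+6\tau.$$
Choosing $\eta$ so that also $6\tau\le\epsilon$ completes the proof. ∎

### E.2 Proof of Proposition 5.2

Take a formula from (F4) with $m$ clauses, and represent truth by $+1$ and falsehood by $-1$. A clause with literals $l_1,l_2,l_3$ is satisfied exactly when
$$l_1+l_2+l_3+y+z=1$$
for some $y,z\in\{\pm1\}$. With two new variables per clause, we obtain a system $Mx=\mathbf 1$ in $n\le3m$ signs. Every row and column of $M$ has at most five nonzero entries, all $\pm1$, so $\|M\|_2\le5$.

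Let $J$ be any signature matrix of order $n$, and let $\operatorname{off}(X)^2\triangleq\sum_{i\ne j}X_{ij}^2$. Define
$$q(X)=\operatorname{off}(X)^2+\tfrac1{25}\|M\operatorname{diag}(X)-\mathbf 1\|^2,\qquad f(X)=\tfrac12\|X\|_F^2+\tfrac{\kappa-1}2q(X).$$
Assumptions (𝔸-i) and (𝔸-ii) hold with $\mu=1$ and $L=\kappa$. The diagonal matrix with original variables $0$ and new variables $\frac12$ has $q=0$. Hence $0\le f_0\le n/2$.

If the formula is satisfiable, a diagonal sign matrix gives $f^\star-f_0\le n/2$.

In the other case of (F4), let $X\in\mathcal J$, and let $x$ be a sign vector of its diagonal. The diagonal of the equation $X^\top JX=J$ gives
$$\|\operatorname{diag}(X)-x\|^2\le\sum_i|X_{ii}^2-1|\le\operatorname{off}(X)^2.$$
Therefore $4c_1m\le\|Mx-\mathbf 1\|^2\le50\,q(X)$. Since $\|X\|_F^2\ge n$ on $\mathcal J$, we conclude that
$$f^\star-f_0\ge\frac{(\kappa-1)c_1n}{75}.$$
The two cases differ by a factor of at least $2c_1(\kappa-1)/75$, which proves the proposition. ∎
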